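# The Critical Batch Size of the Stochastic Relaxed Forward–Backward Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic relaxed forward–backward (SRFB) algorithm was proposed for training generative adversarial networks, modeled as monotone stochastic Nash games. Its known guarantee of exact convergence asks for batches that grow faster than linearly. We ask how many samples per iteration it needs when its step size and relaxation parameter are allowed to vary.

The answer is a finite threshold, $N^*=\kappa^2/(4\omega^2)$. Here $\kappa$ measures how the sampling error depends on the strategies, and $\omega$ is the lowest frequency at which gradient play can cycle. With any constant batch size above $N^*$, a schedule that uses no information about the game drives the algorithm to the equilibrium set. For any batch size below $N^*$, there is a bilinear zero-sum game with the same $\kappa$ and $\omega$ on which convergence has probability zero, for all relaxation parameters and all nonincreasing step sizes. Thus a constant batch always suffices, but smaller steps cannot replace it.

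**Index Terms.** Stochastic Nash equilibrium problems, variational inequalities, batch size, golden ratio algorithm, generative adversarial networks.

## I. Introduction

### A. Training generative adversarial networks

A generative adversarial network (GAN) consists of a generator and a discriminator that are trained against each other [1]. Each network minimizes an expected cost that depends on the parameters of both, so training is a stochastic Nash equilibrium problem (SNEP). Even when the game is monotone, simultaneous gradient steps may circle an equilibrium forever.

Franci and Grammatico [2] address this with the stochastic relaxed forward–backward (SRFB) algorithm, a stochastic version of Malitsky's golden ratio algorithm [3]. Each player takes a projected gradient step from a moving average of its past strategies. The averaging damps the cycles, and an iteration costs one gradient estimate and one projection.

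### B. Batch sizes in stochastic Nash equilibrium problems

The exact convergence result in [2] uses constant parameters and a batch size that grows superlinearly. For a fixed batch, the guarantee there concerns a neighborhood of the solutions, and exact convergence is left as future work.

In stochastic minimization, large batches can be replaced by small steps. One might therefore expect that a single sample is enough for SRFB, provided that its step size and relaxation parameter are scheduled well. This leads to our question:

*What is the smallest batch size for which some schedule makes SRFB converge, and which property of the game determines it?*

The expectation above is wrong. The projection turns zero-mean noise into a bias proportional to the step size. The damping of the cycles is also proportional to the step size. Reducing the step weakens both, and the batch size decides which one prevails.

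### C. Contribution

Let $\kappa$ be the mean-square Lipschitz constant of the sampling error, let $\omega$ be the lowest frequency of a cycle of gradient play, and let $N^*=\kappa^2/(4\omega^2)$.

- We show that $N^*$ is finite for every monotone Lipschitz game with compact convex strategy sets, and that SRFB approaches the equilibrium set with any constant batch size $N>N^*$ (Theorem 1). No strict monotonicity, error bound or regularization is used.
- It follows that one sample suffices when the noise is additive, and that batches growing arbitrarily slowly suffice in all these games (Corollary 1).
- We show that the threshold is sharp, including the constant $1/4$. Below it, there is a game on which every schedule with bounded ratios $\lambda_{k+1}/\lambda_k$ of consecutive step sizes fails, from every initial point (Theorem 2).

### D. Related work

The deterministic algorithm is due to [3]. Its range of relaxation parameters was enlarged in [4] and determined exactly in [5]. As in [2], the convergence results for the stochastic extragradient and forward–backward–forward methods in [6], [7] use batch sizes with summable reciprocals.

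The closest positive result is that of Hsieh et al. [8], from which we take the idea of two time scales. They prove that extragradient with two step sizes converges with a fixed batch in *unconstrained* problems. Pethick et al. [9] observe that projected variants with a constant exploration step reach only a neighborhood whose size depends on that step. They remove the bias with a correction that evaluates one sample at two points. In Theorem 2, by contrast, the failure persists when the steps vanish. Noise-induced divergence of unconstrained extragradient methods is shown in [10], [11].

Tikhonov regularization and anchoring give convergence with one sample, also under constraints [12], and with last-iterate rates [13]. Our threshold is therefore a property of SRFB and does not apply to all algorithms. We know of no earlier convergence theorem for a constant batch in constrained, merely monotone games for SRFB, nor of an exact batch threshold for it.

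The proofs use three classical tools: the isometric behavior of contraction semigroups on limit sets [14], the comparison of stochastic iterates with a differential inclusion (see [15]), and Kingman's second-moment argument for queues [16].

### E. Notation

We write $\|\cdot\|$ for the Euclidean norm and $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$ for a random vector $X$. The projection onto a closed convex set $\Omega$ is $\operatorname{proj}_\Omega$, and its normal cone at $x$ is $\mathcal N_\Omega(x)$. Positive and negative parts, $y_+=\max\{y,0\}$ and $y_-=\max\{-y,0\}$, are taken componentwise. The constant $C$ may change from line to line.

## II. Stochastic Nash Equilibrium Problems and Their Cycles

The generator and the discriminator choose $x_{\rm g}\in\Omega_{\rm g}$ and $x_{\rm d}\in\Omega_{\rm d}$ to minimize their expected costs $\mathbb J_{\rm g}$ and $\mathbb J_{\rm d}$. Let $x=(x_{\rm g},x_{\rm d})$ and $\Omega=\Omega_{\rm g}\times\Omega_{\rm d}\subseteq\mathbb R^n$. The pseudogradient is
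$$\mathbb F(x)=\big(\nabla_{x_{\rm g}}\mathbb J_{\rm g}(x),\ \nabla_{x_{\rm d}}\mathbb J_{\rm d}(x)\big).$$

**Assumption 1.** The set $\Omega$ is nonempty, compact and convex. Each cost is convex and continuously differentiable in the player's own variable. The map $\mathbb F$ is monotone and $\ell$-Lipschitz on $\Omega$.

The stochastic Nash equilibria (SNE) then form the nonempty compact set
$$\mathcal S=\{x\in\Omega:\ 0\in\mathbb F(x)+\mathcal N_\Omega(x)\}$$
[17, Prop. 1.4.2, Cor. 2.2.5]. Our positive results use only this description, so they hold for any number of players and for general monotone variational inequalities on compact convex sets.

*Gradient play* is the noiseless dynamics
$$\dot\gamma(t)\in-\mathbb F(\gamma(t))-\mathcal N_\Omega(\gamma(t)).\tag{1}$$
A *complete trajectory* is a Lipschitz curve $\gamma:\mathbb R\to\Omega$ that satisfies (1) almost everywhere.

**Definition 1.** A *cycle of frequency* $\nu>0$ is a complete trajectory
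$$\gamma(t)=p_0+p_1\cos\nu t+p_2\sin\nu t,\qquad p_1\perp p_2,\quad \|p_1\|=\|p_2\|>0.$$
The *lowest frequency* $\omega$ of the game is the infimum of the frequencies of its cycles. If there are no cycles, $\omega=\infty$.

By Lemma 1 in Appendix A, a game has only finitely many frequencies. Hence $\omega>0$.

**Remark 1.** Suppose that $\mathbb F$ is affine with matrix $M$ and that $\Omega$ is a polytope. Every cycle has an arc in the relative interior of a face. On this arc $\dot\gamma=-\Pi\mathbb F(\gamma)$, where $\Pi$ projects onto the directions of the face. Thus $\pm\mathrm i\nu$ are eigenvalues of $\Pi M\Pi$, which bounds $\omega$ from below in terms of the data.

## III. The Stochastic Relaxed Forward–Backward Algorithm

Let $F(x,\xi)$ be a jointly measurable estimate of $\mathbb F(x)$ based on one sample $\xi$. At iteration $k$, the players have a fresh sequence $\boldsymbol\xi^k$ of independent copies of $\xi$ and use its first $N_k$ terms:
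$$F_k(x,\boldsymbol\xi)=\frac1{N_k}\sum_{j=1}^{N_k}F(x,\xi_j).$$

> **Algorithm 1: SRFB with variable parameters**
>
> Initialization: $x^0,\bar x^0\in\Omega$.
>
> Iteration $k\ge0$:
> $$x^{k+1}=\operatorname{proj}_\Omega\big[\bar x^k-\lambda_kF_k(x^k,\boldsymbol\xi^k)\big],$$
> $$\bar x^{k+1}=(1-\delta_k)x^{k+1}+\delta_k\bar x^k.$$

The batch sizes $N_k$, the step sizes $\lambda_k>0$ and the relaxation parameters $\delta_k\in[0,1)$ are deterministic. With constant $\lambda_k$ and $\delta_k$, this is [2, Algorithm 1]. We write
$$\alpha_k=1-\delta_k,\qquad \eta_k=\alpha_k\lambda_k,\qquad \mathcal F_k=\sigma(\boldsymbol\xi^0,\dots,\boldsymbol\xi^{k-1}).$$

## IV. Convergence Analysis

### A. Basic technical assumptions

We distinguish the size of the sampling error from its dependence on the strategies.

**Assumption 2.** The error $e(x,\xi)=F(x,\xi)-\mathbb F(x)$ has zero mean. There are $\sigma,\kappa\ge0$ such that, for all $x,y\in\Omega$,
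$$\|e(x,\xi)\|_2\le\sigma,\qquad \|e(x,\xi)-e(y,\xi)\|_2\le\kappa\|x-y\|.$$

The second bound holds whenever $F(\cdot,\xi)$ has a square-integrable Lipschitz constant. It is used only in the analysis: the algorithm never evaluates a sample twice. Additive noise, where $e$ does not depend on $x$, has $\kappa=0$.

**Definition 2.** The *critical batch size* is
$$N^*=\frac{\kappa^2}{4\omega^2}\in[0,\infty).$$

### B. Convergence above the critical batch size

We let the relaxation parameter tend to one faster than the step size tends to zero.

**Assumption 3.** The parameters are $\lambda_k=\lambda_0(k+1)^{-a}$ and $\delta_k=1-\alpha_0(k+1)^{-b}$, where $\lambda_0>0$, $\alpha_0\in(0,1]$, $a>0$, $b>1/2$ and $2a+b\le1$.

For instance, one can take $a=1/5$ and $b=3/5$ for every game.

**Theorem 1.** *Let Assumptions 1–3 hold, and let $N_k\to N\in\mathbb N\cup\{\infty\}$ with $N>N^*$. Then*
$$\operatorname{dist}(\bar x^k,\mathcal S)\to0\quad\text{a.s.},\qquad \mathbb E\operatorname{dist}(x^k,\mathcal S)^2\to0.$$
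*If $\sup_{x\in\Omega}\mathbb E\|F(x,\xi)\|^q<\infty$ for some $q>1/a$, then also $\operatorname{dist}(x^k,\mathcal S)\to0$ a.s.*

*Proof.* See Appendix B. ∎

**Corollary 1.** *Under Assumptions 1–3, the conclusions of Theorem 1 hold in each of the following cases:*

1. *$N_k\equiv1$ and the noise is additive;*
2. *$N_k\to\infty$, however slowly.*

The variance $\sigma^2$ does not appear in the threshold. Moreover, the restriction on the batch size comes from constraints that are active at equilibrium, as the next result indicates.

**Proposition 1.** *Let Assumptions 1–3 hold, let $F$ be bounded, and let the game have a unique SNE $x^*$, lying in the interior of $\Omega$. Then $x^k\to x^*$ a.s. with $N_k\equiv1$, for every $\kappa$.*

*Proof.* See Appendix B. ∎

### C. Non-convergence below the critical batch size

For the converse, we replace Assumption 3 with a much weaker condition.

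**Assumption 4.** The step sizes satisfy $\sup_k\lambda_{k+1}/\lambda_k<\infty$. The relaxation parameters $\delta_k\in[0,1)$ are arbitrary.

This includes all constant, nonincreasing and periodic step sizes.

**Theorem 2.** *Let $\kappa,\omega\in(0,\infty)$, and let $N$ be a positive integer with $N<\kappa^2/(4\omega^2)$. There is a two-player zero-sum game on a box in $\mathbb R^5$ with the following properties.*

1. *Every sample cost is affine in each player's strategy, and $F$ is bounded. Assumptions 1 and 2 hold with the given $\kappa$, the lowest frequency is $\omega$, and there is a unique SNE $x^*$.*
2. *For all initial points, all batch sizes $N_k\le N$ and all parameters satisfying Assumption 4,*
$$\mathbb P(x^k\to x^*)=0.$$

*Proof.* The game is constructed in Section V. See Appendix C for the second claim. ∎

**Remark 2.** When $\lambda_k\to0$, we have $x^{k+1}-\bar x^k\to0$ in this game, so $\bar x^k$ fails to converge to $x^*$ as well. On the same game, Theorem 1 gives $\mathbb P(x^k\to x^*)=1$ for every constant batch size above $N^*$.

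## V. A Game That Attains the Threshold

Multiplying the costs by a positive constant multiplies $\kappa$ and $\omega$ by that constant and amounts to rescaling the step sizes. We may therefore take $\omega=1$ and $\kappa^2>4N$.

For small $p>0$, let $\vartheta$ take the values $1$, $0$ and $1-2N$ with probabilities $1-p-p^2$, $p^2$ and $p$. Set
$$\theta=\frac{\kappa\,\vartheta}{\sqrt{\operatorname{Var}\vartheta}},\qquad \bar\theta=\mathbb E\theta,\qquad c=\bar\theta/2.$$
Let $\beta$ be the expected negative part of the mean of $N$ independent copies of $\theta$.

As $p\to0$, we have $\mathbb E\vartheta\to1$ and $\operatorname{Var}\vartheta=4N^2p+O(p^2)$. If one of $N$ copies of $\vartheta$ equals $1-2N$ and the others equal $1$, their mean is $-1$. Hence
$$\bar\theta\beta\ \ge\ \frac{\kappa^2\,\mathbb E\vartheta}{\operatorname{Var}\vartheta}\,Np(1-p-p^2)^{N-1}\ \longrightarrow\ \frac{\kappa^2}{4N}.$$
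We fix $p$ so small that $\bar\theta>0$ and
$$\bar\theta\beta>1.\tag{2}$$

Let $x=(u,s,r)\in[-\frac12,\frac12]^2\times[0,1]^2\times[0,1]$. The generator controls $(u_1,s_2,r)$ and the discriminator controls $(u_2,s_1)$. A sample is $\xi=(\theta,\zeta)$, where $\zeta$ is uniform on $[-1,1]^2$ and independent of $\theta$. The generator pays the discriminator
$$J=u_1u_2+\theta\big[s_2(1+u_2)-s_1(1+u_1)\big]+(\theta-c)r+\zeta_1u_1-\zeta_2u_2.$$
With $Qu=(u_2,-u_1)$ and $\mathbf 1=(1,1)$, the sample pseudogradient in the order $(u,s,r)$ is
$$F(x,\xi)=\big(Qu-\theta s+\zeta,\ \ \theta(\mathbf 1+u),\ \ \theta-c\big).$$

Its linear part is skew-symmetric, so Assumption 1 holds. Since $\operatorname{Var}\theta=\kappa^2$, Assumption 2 holds with the given $\kappa$.

Under (1), each of $s_1,s_2,r$ decreases at speed at least $c$ while it is positive. These coordinates therefore vanish on every complete trajectory, and $\dot u=-Qu$ in the interior of the square. So cycles exist and all have frequency one. At an equilibrium, $-Qu$ is normal to the square at $u$ and orthogonal to $u$. Since the origin is interior to the square, this forces $u=0$. Thus $x^*=0$ is the only SNE, and the first claim of Theorem 2 holds.

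**Remark 3.** Informally, a batch with a negative mean of $\theta$ lifts $s$ off the boundary by an amount proportional to $\mathbf 1+u$. The coupling $-\theta s$ feeds this displacement back into $u$, in phase with the rotation. The resulting growth rate is at least about $\lambda_k\bar\theta\beta$, while the relaxation damps at rate at most about $\lambda_k$. Condition (2) says that growth prevails. The variables $r$ and $\zeta$ serve to cover all schedules and initial points.

## VI. Conclusion

SRFB can approach the equilibria of any compact monotone Lipschitz game with a constant batch, provided that the sampling error is Lipschitz in mean square. In the worst case, the required size is $\kappa^2/(4\omega^2)$. It is governed by the slowest cycle of the game and by the dependence of the noise on the strategies.

The results are asymptotic and give no rate. When there are several equilibria, Theorem 1 asserts convergence to their set, not to a single one. We have not settled the boundary case $N=N^*$, and Theorem 2 does not cover adaptive parameters or unbounded ratios of consecutive step sizes.

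## Appendix A. Preliminary Results

The first lemma describes all complete trajectories. Its underlying idea goes back to [14].

**Lemma 1.** *Let Assumption 1 hold. The game has finitely many frequencies. Let $\gamma$ be a complete trajectory, let $h>0$, and set $\psi(t)=\gamma(t+h)-\gamma(t)$. Then, for every finite $\nu\in(0,\omega]$,*
$$\|\psi(t)\|\ \text{is constant},\qquad \|\dot\psi(t)\|\ge\nu\|\psi(t)\|.\tag{3}$$
*If $\mathcal S=\{x^*\}$, then (3) also holds for $\psi=\gamma-x^*$.*

*Proof.* The operator $\mathbb F+\mathcal N_\Omega$ is maximally monotone [18, Th. 3]. Hence (1) generates a continuous semigroup of nonexpansive maps $\Phi_t:\Omega\to\Omega$ [19, Th. 3.1]. The compact set $\mathcal A=\bigcap_{t\ge0}\Phi_t(\Omega)$ contains every complete trajectory and satisfies $\Phi_t(\mathcal A)=\mathcal A$. A nonexpansive map of a compact metric space onto itself is an isometry [20, Th. 1.6.15], so $\Phi_t$ is an isometry of $\mathcal A$.

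Let $y=\sum_i\pi_iy_i$ be a convex combination of points of $\mathcal A$, and let $V=\frac12\sum_{i,j}\pi_i\pi_j\|y_i-y_j\|^2$. By isometry and nonexpansiveness,
$$\Big\|\Phi_ty-\sum_i\pi_i\Phi_ty_i\Big\|^2+V=\sum_i\pi_i\|\Phi_ty-\Phi_ty_i\|^2\le\sum_i\pi_i\|y-y_i\|^2=V.$$
Thus $\Phi_t$ is affine on the convex hull of $\mathcal A$ and maps this hull onto itself. It follows that $\mathcal A$ is convex.

The maps $\Phi_t$ fix the centroid $p_0$ of $\mathcal A$, which lies in its relative interior. Therefore
$$\Phi_t(y)=p_0+e^{tA}(y-p_0),\qquad y\in\mathcal A,$$
for a skew-symmetric operator $A$ on the subspace parallel to $\mathcal A$.

A cycle of frequency $\nu$ satisfies $A^2\dot\gamma=-\nu^2\dot\gamma$, so $\nu$ is a singular value of $A$. Conversely, each nonzero singular value has an invariant plane, and small circles around $p_0$ parallel to that plane are cycles. The frequencies are thus exactly the nonzero singular values of $A$.

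Finally, $\dot\psi=A\psi$ and $\psi\in\operatorname{ran}A=(\ker A)^\perp$, which gives (3). Points of $\mathcal A\cap(p_0+\ker A)$ are equilibria. If the equilibrium is unique, then $p_0=x^*$ and $\ker A=\{0\}$, and the last claim follows. ∎

We also use a standard form of the strong law.

**Lemma 2.** *Let $Z_k$ be uniformly bounded and $\mathcal F_{k+1}$-measurable, with $\mathbb E[Z_k\mid\mathcal F_k]=0$. Let $h_k$ be $\mathcal F_k$-measurable. Almost surely on $\{\sup_k|h_k|<\infty\}$,*
$$\sum_{k\le K}h_kZ_k=o\Big(\sum_{k\le K}|h_k|\Big)+O(1).$$

*Proof.* This is clear when $\sum_k|h_k|<\infty$. The martingale with increments $h_kZ_k/(1+\sum_{j\le k}|h_j|)$ has summable conditional variances on the stated event, so it converges there a.s. [21, Th. 2.17]. Kronecker's lemma gives the remaining case. ∎

## Appendix B. Proofs of Theorem 1 and Proposition 1

Set $\rho=\kappa/(2\sqrt N)$, with $\rho=0$ if $N=\infty$. The hypothesis $N>N^*$ reads $\rho<\omega$. It is used only in Step 3 below.

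Let $B=\max_\Omega\|\mathbb F\|+\sigma$, $L=\ell+\kappa$ and $e_k=F_k-\mathbb F$. Assumption 2 gives
$$\|F_k(x,\boldsymbol\xi)\|_2\le B,\qquad \|F_k(x,\boldsymbol\xi)-F_k(y,\boldsymbol\xi)\|_2\le L\|x-y\|.\tag{4}$$
Moreover, as $k,l\to\infty$ and uniformly in $x,y$,
$$\|e_l(y,\boldsymbol\xi)-e_k(x,\boldsymbol\xi)\|_2\le2\rho\|y-x\|+o(1).\tag{5}$$
Indeed, if $N$ is finite, then eventually $N_k=N_l=N$, and averaging divides the variance by $N$. If $N=\infty$, both errors tend to zero in $L^2$. These bounds extend to random $x,y$ independent of $\boldsymbol\xi$, with $\|x-y\|_2$ on the right.

We now define the mean direction of the algorithm. For $z\in\Omega$ and independent sample sequences $\boldsymbol\xi^-,\boldsymbol\xi$, let
$$Y=\operatorname{proj}_\Omega[z-\lambda_kF_k(z,\boldsymbol\xi^-)],\qquad X=\operatorname{proj}_\Omega[z-\lambda_kF_k(Y,\boldsymbol\xi)],$$
$$d=\frac{z-X}{\lambda_k},\qquad \chi=d-F_k(Y,\boldsymbol\xi)\in\mathcal N_\Omega(X),\qquad R_k(z)=\mathbb E\,d.$$
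By (4) and nonexpansiveness of the projection,
$$\|d\|_2\le B,\quad \|\chi\|_2\le2B,\quad \|Y-z\|_2\le B\lambda_k,\quad \|\mathbb E(X-Y)\|\le LB\lambda_k^2.\tag{6}$$
For the last bound, note that $X$ is within $LB\lambda_k^2$ in $L^2$ of $\operatorname{proj}_\Omega[z-\lambda_kF_k(z,\boldsymbol\xi)]$, which has the law of $Y$.

**Lemma 3.** *For all $y,z\in\Omega$,*
$$\langle R_k(z)-\mathbb F(z),y-z\rangle\le C\lambda_k.\tag{7}$$
*If $k,l\to\infty$ with $\lambda_l/\lambda_k\to1$, then, uniformly in $z,z'\in\Omega$,*
$$\langle R_l(z')-R_k(z),z'-z\rangle\ge\lambda_k\Big(\|R_l(z')-R_k(z)\|^2-\rho^2\|z'-z\|^2-o(1)\Big).\tag{8}$$

*Proof.* We have $\mathbb E\chi=R_k(z)-\mathbb F(z)+O(\lambda_k)$ and
$$\langle\chi,y-z\rangle\le\langle\chi,X-z\rangle\le\lambda_k\|\chi\|\|d\|.$$
Taking expectations gives (7).

For (8), construct $Y',X',d',\chi'$ from $(l,z')$ with the same samples. Let $\Delta$ denote a primed quantity minus the unprimed one. In particular, $\Delta R=\mathbb E\Delta d$, and $\Delta e=e_l(Y',\boldsymbol\xi)-e_k(Y,\boldsymbol\xi)$ has zero mean. By definition,
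$$\Delta d-\Delta e=\Delta\chi+\mathbb F(Y')-\mathbb F(Y).$$
Monotonicity of $\mathcal N_\Omega$ and of $\mathbb F$ yields
$$\mathbb E\langle\Delta d-\Delta e,\Delta X\rangle\ge\mathbb E\langle\mathbb F(Y')-\mathbb F(Y),\Delta X-\Delta Y\rangle\ge-C\lambda_k^2.$$
To see the last inequality, use (6). The first factor is a deterministic bounded vector plus $O(\lambda_k)$ in $L^2$. The second is $O(\lambda_k)$ in $L^2$ and has mean $O(\lambda_k^2)$.

Substituting $\Delta X=\Delta z-\lambda_k\Delta d-(\lambda_l-\lambda_k)d'$, we obtain
$$\langle\Delta R,\Delta z\rangle\ge\lambda_k\,\mathbb E\langle\Delta d-\Delta e,\Delta d\rangle-o(\lambda_k).$$
Now complete the square and use Jensen's inequality, (5) and (6):
$$\mathbb E\langle\Delta d-\Delta e,\Delta d\rangle=\big\|\Delta d-\tfrac12\Delta e\big\|_2^2-\tfrac14\|\Delta e\|_2^2\ge\|\Delta R\|^2-\rho^2\|\Delta z\|^2-o(1).\qquad∎$$

*Proof of Theorem 1.* Let $t_k=\sum_{j<k}\eta_j$, and set $\lambda(t)=\lambda_k$ on $[t_k,t_{k+1})$. Assumption 3 gives
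$$\sum_k\alpha_k^2<\infty,\qquad \alpha_k=o(\lambda_k),\qquad \int_0^\infty\lambda(t)\,dt=\sum_k\alpha_k\lambda_k^2=\infty.\tag{9}$$
Also, $\lambda(t)$ is asymptotic to a multiple of $t^{-a/(1-a-b)}$. Hence $\lambda(t+h)/\lambda(t)\to1$, uniformly for bounded $h$.

**Step 1: Removing the noise.** Put $d^k=(\bar x^k-x^{k+1})/\lambda_k$. Then
$$\bar x^{k+1}=\bar x^k-\eta_kd^k,\qquad \|d^k\|\le\|F_k(x^k,\boldsymbol\xi^k)\|.\tag{10}$$
Let $v^k=\mathbb E[d^k\mid\mathcal F_{k-2}]$, so that $\|v^k\|\le B$.

Condition on $\mathcal F_{k-2}$, and construct $Y,X,d$ with $z=\bar x^{k-2}$, $\boldsymbol\xi^-=\boldsymbol\xi^{k-1}$ and $\boldsymbol\xi=\boldsymbol\xi^k$. In conditional $L^2$, the vectors $\bar x^{k-1}-z$ and $\bar x^k-z$ are $O(\eta_k)$, and $x^{k-1}-z$ is $O(\lambda_k)$. By (4), (5) and (9),
$$\|x^k-Y\|_2\le C\eta_k+B|\lambda_{k-1}-\lambda_k|+\lambda_k\big(C\lambda_k+o(1)\big)=o(\lambda_k),$$
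$$\|d^k-d\|_2\le C\alpha_k+L\|x^k-Y\|_2=o(\lambda_k).$$
These bounds are deterministic. Thus $v^k=R_k(\bar x^{k-2})+o(\lambda_k)$.

Along each residue class of $k$ modulo 3, the vectors $w^k=d^k-v^k$ are martingale differences bounded in $L^2$. Hence $\sum_k\alpha_kw^k$ converges a.s. Fix a sample path on which it does. Since $\lambda_k$ decreases, summation by parts gives
$$\tau^k:=\sum_{j\ge k}\lambda_j\alpha_jw^j=o(\lambda_k).$$

Let $z(t)$ be the piecewise affine curve with $z(t_k)=\bar x^k-\tau^k$ for $k\ge2$. By (10), its slope on $(t_k,t_{k+1})$ is $-v^k$, so it is $B$-Lipschitz. On this interval,
$$z(t)=\bar x^{k-2}+o(\lambda_k),\qquad \dot z(t)=-R_k(\bar x^{k-2})+o(\lambda_k).\tag{11}$$

**Step 2: Limit curves.** Let $T_j\to\infty$. Along a subsequence, $z(T_j+\cdot)$ converges locally uniformly to a Lipschitz curve $\gamma:\mathbb R\to\Omega$, and the derivatives converge weakly in $L^2$ on bounded intervals. By (7) and (11), for each $y\in\Omega$,
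$$\langle-\dot\gamma-\mathbb F(\gamma),y-\gamma\rangle\le0\quad\text{a.e.}$$
Letting $y$ range over a countable dense set shows that $\gamma$ is a complete trajectory.

**Step 3: Comparison with a time shift.** Fix a finite $\nu$ with $\rho<\nu\le\omega$, and fix $h>0$. Put $\Psi(t)=z(t+h)-z(t)$ and $W=\|\Psi\|^2$. By (8) and (11), almost everywhere,
$$\dot W(t)\le-2\lambda(t)\big(\|\dot\Psi(t)\|^2-\rho^2W(t)\big)+o(\lambda(t)).\tag{12}$$
For integers $j\to\infty$, integration gives
$$W(j+1)\le W(j)-2\lambda(j)I_j+o(\lambda(j)),\qquad I_j=\int_j^{j+1}\big(\|\dot\Psi\|^2-\rho^2W\big)\,dt.$$

We claim that $I_j\ge(\nu^2-\rho^2)W(j)-o(1)$. Every sequence of integers tending to infinity has a subsequence with a limit curve $\gamma$ as in Step 2. Let $\psi=\gamma(\cdot+h)-\gamma$. Along that subsequence $W(j)\to\|\psi(0)\|^2$, while weak lower semicontinuity and (3) give
$$\liminf I_j\ge\int_0^1\big(\|\dot\psi\|^2-\rho^2\|\psi\|^2\big)\,dt\ge(\nu^2-\rho^2)\|\psi(0)\|^2.$$
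This proves the claim. Consequently,
$$W(j+1)\le\big(1-2(\nu^2-\rho^2)\lambda(j)\big)W(j)+o(\lambda(j)).$$
Since $\lambda(j)\to0$ and $\sum_j\lambda(j)=\infty$, we conclude that $W(j)\to0$.

**Step 4: Conclusion.** Step 3 holds for every $h>0$ on the fixed sample path. By (3), every limit curve along integer shifts is therefore constant, and its value lies in $\mathcal S$. Every cluster point of $(\bar x^k)$ lies on such a curve, as one sees by shifting by $\lfloor t_k\rfloor$. Hence $\operatorname{dist}(\bar x^k,\mathcal S)\to0$.

The mean-square claim follows from bounded convergence and $\|x^{k+1}-\bar x^k\|_2\le B\lambda_k$. Under the moment condition, (10) gives
$$\sum_k\mathbb E\|x^{k+1}-\bar x^k\|^q\le C\sum_k\lambda_k^q<\infty,$$
so $x^{k+1}-\bar x^k\to0$ a.s. ∎

*Proof of Proposition 1.* Let $\Omega$ contain the ball of radius $r_0>0$ around $x^*$. Then $\langle\chi,X-x^*\rangle\ge r_0\|\chi\|$. Since $F$ is bounded,
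$$\langle\chi,z-x^*\rangle\ge(r_0-C\lambda_k)\|\chi\|.$$
By monotonicity and (6),
$$\mathbb E\langle\mathbb F(Y),z-x^*\rangle\ge\mathbb E\langle\mathbb F(Y),z-Y\rangle=\lambda_k\langle\mathbb F(z),R_k(z)\rangle+O(\lambda_k^2).$$
Add these bounds in expectation and use $\mathbb F(z)=R_k(z)-\mathbb E\chi+O(\lambda_k)$. For large $k$ the coefficient of $\mathbb E\|\chi\|$ is positive, so
$$\langle R_k(z),z-x^*\rangle\ge\lambda_k\|R_k(z)\|^2-C\lambda_k^2.$$
Thus (12) holds for $\Psi=z(\cdot)-x^*$ with $\rho$ replaced by zero. Step 3, with the last claim of Lemma 1, gives $W(j)\to0$. Every limit curve along integer shifts is then equal to $x^*$, and Step 4 completes the proof. ∎

## Appendix C. Proof of Theorem 2

Consider the game of Section V, and suppose that $x^k\to0$ with positive probability. We construct two runs that both converge to zero, and then show that their distance stays bounded away from zero.

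Let $\theta_k$ and $\zeta^k$ be the batch means at iteration $k$. They are uniformly bounded. The mean of $N$ samples is the average of the means over its subsets of size $N_k$, so Jensen's inequality gives
$$\mathbb E(\theta_k)_-\ge\beta.\tag{13}$$
Whenever $\|x^{k+1}\|<1/2$, the iteration reads
$$\begin{aligned}
u^{k+1}&=\bar u^k-\lambda_k(Qu^k-\theta_ks^k+\zeta^k),\\
s^{k+1}&=\big(\bar s^k-\lambda_k\theta_k(\mathbf 1+u^k)\big)_+,\\
r^{k+1}&=\big(\bar r^k-\lambda_k(\theta_k-c)\big)_+.
\end{aligned}\tag{14}$$

Below, $C$ depends only on the game and on $\sup_k\lambda_{k+1}/\lambda_k$. We fix $\varepsilon>0$ sufficiently small in terms of the same data. Terms written $O(1)$ may depend on $\varepsilon$ and on the sample path.

**Step 1: The step sizes vanish.** The variable $\zeta_1^k$ is independent of $\mathcal F_k$ and $\theta_k$, and its density is at most $N/2$. Hence, for $0<y<1/2$,
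$$\mathbb P\big(|u_1^{k+1}|\le y\mid\mathcal F_k\big)\le Ny/\lambda_k.$$
If $\lambda_k\not\to0$, there is a $y$ for which this bound is at most $1/2$ for infinitely many $k$. Convergence would then have probability zero. Thus $\lambda_k\to0$. Since $F$ is bounded, $x^k\to0$ now implies $\bar x^k\to0$.

**Step 2: Two convergent runs.** Since $\mathbb P(\theta_k=0)\ge p^{2N}$, a.s. $\theta_k=0$ infinitely often. There is therefore a deterministic $m\ge2$ such that $\lambda_k\le\varepsilon^2$ for $k\ge m-2$ and the event
$$x^k\to0,\qquad \theta_{m-1}=0,\qquad \|x^k\|,\|\bar x^k\|\le\varepsilon^2\ \text{ for all }k\ge m-2\tag{15}$$
has positive probability.

For a deterministic nonzero $v\in\mathbb R^2$, define a second run, marked by primes. It has the same initial points and batch means, except that
$$\zeta'^{\,m-2}=\zeta^{m-2}+v,\qquad \zeta'^{\,m-1}=\zeta^{m-1}+\lambda_{m-2}Qv.$$
Both runs are adapted to $(\mathcal F_k)$. The pair $(\zeta^{m-2},\zeta^{m-1})$ has a bounded, compactly supported density and is independent of the other batch means. Translations are continuous in $L^1$. Hence, for small $v$, the event $E$ on which both runs satisfy (15) has positive probability. Fix such a $v$. From now on we work on $E$.

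Let $\Delta$ denote a primed quantity minus the unprimed one. By (14),
$$\Delta u^{m-1}=-\lambda_{m-2}v,\qquad \Delta\bar u^{m-1}=-\eta_{m-2}v,\qquad \Delta s^{m-1}=\Delta\bar s^{m-1}=0.$$
At the next iteration, the second shift cancels $Q\Delta u^{m-1}$, and $\theta_{m-1}=0$. Therefore
$$\Delta u^m=\Delta\bar u^m=-\eta_{m-2}v\ne0,\qquad \Delta s^m=\Delta\bar s^m=0.\tag{16}$$
For $k\ge m$, put $D_k=\|\Delta\bar u^k\|$ and $G^k=Q\Delta u^k-\theta_k\Delta s^k$. Then
$$\Delta u^{k+1}=\Delta\bar u^k-\lambda_kG^k,\qquad \Delta\bar u^{k+1}=\Delta\bar u^k-\eta_kG^k.\tag{17}$$

**Step 3: A scalar comparison process.** Define $\bar T^m=2\varepsilon$ and, for $k\ge m$,
$$T^{k+1}=(\bar T^k-\lambda_k\theta_k)_++c\lambda_k,\qquad \bar T^{k+1}=\delta_k\bar T^k+\alpha_kT^{k+1}.$$
Since $T^{k+1}=\max\{\bar T^k-\lambda_k(\theta_k-c),\,c\lambda_k\}$ and $c\lambda_k\le2\varepsilon$, induction with (14) gives $\bar T^k\le\bar r^k+2\varepsilon$ and $T^{k+1}\le r^{k+1}+2\varepsilon$. Thus
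$$0\le\bar T^k\le3\varepsilon,\qquad c\lambda_k\le T^{k+1}\le3\varepsilon.\tag{18}$$

Let $\Lambda_K=\sum_{k=m+1}^K\eta_k\lambda_{k-1}$. We claim that, a.s. on $E$,
$$\sum_{k=m+1}^K\eta_kT^k\le C\Lambda_K+O(1).\tag{19}$$
Indeed,
$$T^{k+1}-\bar T^k=\lambda_k\big(c-\theta_k+(\theta_k-\bar T^k/\lambda_k)_+\big),$$
which is at most $C\lambda_k$ in absolute value. Also, $\bar T^k(\theta_k-\bar T^k/\lambda_k)_+\le\lambda_k\theta_k^2/4$. Hence
$$(\bar T^{k+1})^2\le(\bar T^k)^2-2\eta_k(\theta_k-c)\bar T^k+C\eta_k\lambda_k.$$
Sum over $k$. Use Lemma 2 with $\mathbb E(\theta_k-c)=c$, and use $\lambda_k\le C\lambda_{k-1}$ from Assumption 4. This gives (19) with $\bar T^k$ in place of $T^k$. Since $|T^k-\bar T^k|\le C\lambda_{k-1}$, (19) follows.

**Step 4: The displacement from the boundary follows the rotation.** We prove by induction that, for $k\ge m$ and $i=1,2$,
$$D_k>0,\qquad \|\Delta u^k-\Delta\bar u^k\|\le2\varepsilon^2D_k,\qquad \|\Delta s^k\|\le6\varepsilon^2D_k,\tag{20}$$
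$$|\Delta\bar s_i^k-\bar s_i^k\Delta\bar u_i^k|\le\varepsilon D_k(\bar T^k-\bar s_i^k).\tag{21}$$
At $k=m$, these follow from (15), (16) and $\bar T^m=2\varepsilon$.

Assume that they hold at $k$. Then $\|G^k\|\le(1+C\varepsilon^2)D_k\le2D_k$, and (17) gives
$$\|\Delta\bar u^{k+1}-\Delta\bar u^k\|\le2\eta_kD_k,\tag{22}$$
$$\|\Delta u^{k+1}-\Delta\bar u^{k+1}\|\le(1+C\varepsilon^2)\lambda_kD_{k+1}.\tag{23}$$
These imply the first two parts of (20) at $k+1$.

Fix $i$, and abbreviate
$$g=\Delta\bar u_i^k,\qquad f=\varepsilon D_k,\qquad \mu=\lambda_k\theta_k(1+u_i^k).$$
The numbers $1+g\pm f$ are positive, and (21) is equivalent to
$$\bar s_i'^{\,k}\le(1+g-f)\bar s_i^k+f\bar T^k,\qquad (1+g+f)\bar s_i^k\le\bar s_i'^{\,k}+f\bar T^k.$$
Subtract $(1+g)\mu$ from both sides of the first inequality and $(1+g+f)\mu$ from both sides of the second. Take positive parts, using that $y\mapsto y_+$ is nondecreasing, positively homogeneous and subadditive. With
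$$\tilde s=\big(\bar s_i'^{\,k}-(1+g)\mu\big)_+,\qquad \tilde T=(\bar T^k-\mu)_+,$$
we obtain
$$|\tilde s-(1+g)s_i^{k+1}|\le f(\tilde T-s_i^{k+1}).$$

By (14), (15) and (20),
$$|s_i'^{\,k+1}-\tilde s|\le C\lambda_k|\Delta u_i^k-g-gu_i^k|\le C\varepsilon\lambda_kf,$$
$$\tilde T\le T^{k+1}-c\lambda_k+C\varepsilon^2\lambda_k.$$
For small $\varepsilon$, it follows that
$$|\Delta s_i^{k+1}-gs_i^{k+1}|\le f(T^{k+1}-s_i^{k+1})-\tfrac c2\lambda_kf.$$
Taking $\alpha_k$ times this inequality plus $\delta_k$ times (21) gives
$$|\Delta\bar s_i^{k+1}-g\bar s_i^{k+1}|\le f(\bar T^{k+1}-\bar s_i^{k+1})-\tfrac c2\eta_kf.$$

In these two inequalities, replace $g$ by $\Delta\bar u_i^{k+1}$, and replace $f$ by $\varepsilon D_{k+1}$ in the first term on the right. By (15), (18) and (22), the total change in each is at most $8\varepsilon\eta_kf$. The negative terms absorb it when $\varepsilon\le c/16$. This proves (21) at $k+1$, together with
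$$|\Delta s_i^{k+1}-s_i^{k+1}\Delta\bar u_i^{k+1}|\le\varepsilon D_{k+1}(T^{k+1}-s_i^{k+1}).\tag{24}$$
Finally, (15), (18) and (24) give $\|\Delta s^{k+1}\|\le(1+3\sqrt2)\varepsilon^2D_{k+1}$. The induction is complete.

**Step 5: The two runs cannot approach each other.** For $k>m$, let
$$H_k=\langle\Delta\bar u^k,\Delta s^k\rangle/D_k^2,$$
with $H_k=0$ wherever $D_k=0$. This variable is $\mathcal F_k$-measurable.

By (24), $H_k$ is within $2\varepsilon T^k$ of a convex combination of $s_1^k$ and $s_2^k$. The right side of (24) is nonnegative, so $s_i^k\le T^k$. By (14), $s_i^k\ge(1-\varepsilon^2)\lambda_{k-1}(\theta_{k-1})_-$. Therefore
$$|H_k|\le2T^k,\qquad H_k\ge(1-\varepsilon^2)\lambda_{k-1}(\theta_{k-1})_--2\varepsilon T^k.\tag{25}$$

Since $Q$ is a skew-symmetric isometry, (17) and (23) give
$$\frac{D_{k+1}}{D_k}\ge\frac{\langle\Delta\bar u^{k+1},\Delta\bar u^k\rangle}{D_k^2}\ge1+y_k,\qquad y_k=\eta_k\big(\theta_kH_k-(1+C\varepsilon^2)\lambda_{k-1}\big).$$
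By (18) and (25), $|y_k|\le C\eta_kT^k\le C\varepsilon$. Hence
$$\log(1+y_k)\ge y_k-y_k^2\ge y_k-C\varepsilon\eta_kT^k.$$

Lemma 2, together with (13), (19) and (25), shows that a.s. on $E$,
$$\sum_{k=m+1}^K\eta_k(\theta_k-\bar\theta)H_k=o(\Lambda_K)+O(1),$$
$$\sum_{k=m+1}^K\eta_k\lambda_{k-1}(\theta_{k-1})_-\ge\beta\Lambda_K-o(\Lambda_K)-O(1).$$
Summing the logarithms and using (19) and (25) once more, we find
$$\log D_{K+1}\ge\big(\bar\theta\beta-1-C\varepsilon-o(1)\big)\Lambda_K-O(1).$$

By (2), we may take $\varepsilon$ so small that $\bar\theta\beta-1-C\varepsilon>0$. Then $\liminf_kD_k>0$ a.s. on $E$, whether or not $\Lambda_K$ is bounded. But both runs converge to zero on $E$, and $\mathbb P(E)>0$. This contradiction proves the theorem. ∎

## References

[1] I. Goodfellow et al., "Generative adversarial nets," in *NeurIPS*, 2014.

[2] B. Franci and S. Grammatico, "Training generative adversarial networks via stochastic Nash games," arXiv:2010.10013, 2020.

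[3] Y. Malitsky, "Golden ratio algorithms for variational inequalities," *Math. Program.*, vol. 184, 2020.

[4] A. Alacaoglu, A. Böhm, and Y. Malitsky, "Beyond the golden ratio for variational inequality algorithms," *J. Mach. Learn. Res.*, vol. 24, 2023.

[5] S. Soe, M. K. Tam, and V. Vetrivel, "GRAAL for variational inequalities revisited: sharp parameter range and adaptive step sizes," arXiv:2610.34975, 2026.

[6] A. Iusem, A. Jofré, R. I. Oliveira, and P. Thompson, "Extragradient method with variance reduction for stochastic variational inequalities," *SIAM J. Optim.*, vol. 27, 2017.

[7] R. I. Boţ, P. Mertikopoulos, M. Staudigl, and P. T. Vuong, "Minibatch forward-backward-forward methods for solving stochastic variational inequalities," *Stoch. Syst.*, vol. 11, 2021.

[8] Y.-G. Hsieh, F. Iutzeler, J. Malick, and P. Mertikopoulos, "Explore aggressively, update conservatively: Stochastic extragradient methods with variable stepsize scaling," in *NeurIPS*, 2020.

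[9] T. Pethick, O. Fercoq, P. Latafat, P. Patrinos, and V. Cevher, "Solving stochastic weak Minty variational inequalities without increasing batch size," in *ICLR*, 2023.

[10] T. Chavdarova, G. Gidel, F. Fleuret, and S. Lacoste-Julien, "Reducing noise in GAN training with variance reduced extragradient," in *NeurIPS*, 2019.

[11] T. Yoon and N. Loizou, "On same-sample and independent-sample stochastic extragradient for monotone variational inequalities," arXiv:2608.06182, 2026.

[12] J. Koshal, A. Nedić, and U. V. Shanbhag, "Regularized iterative stochastic approximation methods for stochastic variational inequality problems," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[13] J.-H. Kim and A. Alacaoglu, "Improving the last-iterate guarantees of anytime algorithms for stochastic monotone variational inequalities," arXiv:2609.15257, 2026.

[14] C. M. Dafermos and M. Slemrod, "Asymptotic behavior of nonlinear contraction semigroups," *J. Funct. Anal.*, vol. 13, 1973.

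[15] P. Bianchi and W. Hachem, "Dynamical behavior of a stochastic forward–backward algorithm using random monotone operators," *J. Optim. Theory Appl.*, vol. 171, 2016.

[16] J. F. C. Kingman, "Some inequalities for the queue GI/G/1," *Biometrika*, vol. 49, 1962.

[17] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer, 2003.

[18] R. T. Rockafellar, "On the maximality of sums of nonlinear monotone operators," *Trans. Amer. Math. Soc.*, vol. 149, 1970.

[19] H. Brezis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.

[20] D. Burago, Y. Burago, and S. Ivanov, *A Course in Metric Geometry*. American Mathematical Society, 2001.

[21] P. Hall and C. C. Heyde, *Martingale Limit Theory and Its Application*. Academic Press, 1980.
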